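# A short proof of the stability of the Gauss-type proximal point method for metrically regular mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Rashid's semilocal convergence theorem for the restricted proximal point method. The method solves $y\in T(x)$, where $T$ is a set-valued mapping on a Banach space with locally closed graph. The theorem assumes that the mappings $\lambda_k(\cdot-x_0)+T$ are metrically regular on a common neighborhood, that the parameters $\lambda_k$ lie below an explicit bound, and that $y$ is close to a point of $T(x_0)$. A translation of the right-hand side bounds each step by the current residual, and a geometric series then gives convergence. No fixed point or perturbation theorem is invoked. Applied once more with a negative proximal parameter, the same argument proves the theorem with the regularity assumption placed on $T$ alone.

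**Keywords:** set-valued mappings; metric regularity; Gauss-type proximal point algorithm; semilocal convergence

**AMS Mathematics Subject Classifications:** 47H04; 49J53; 65K10

## 1. Introduction

Let $X$ be a real Banach space and $T:X\to 2^X$ a set-valued mapping. For a parameter $y\in X$, consider the problem

$$\text{find } x\in X \text{ such that } y\in T(x). \tag{1.1}$$

The proximal point method of Martinet (1970) and Rockafellar (1976) replaces (1.1) by the subproblems
$$y\in\lambda_k(x_{k+1}-x_k)+T(x_{k+1}).$$
Its classical theory concerns monotone operators. Recent work under weakened monotonicity includes Luke and Tam (2025) and Brito, Lara, and Yuan (2026).

Aragón Artacho, Dontchev, and Geoffroy (2007) showed that metric regularity can replace monotonicity. For small proximal terms and a starting point near a solution, some sequence of iterates converges linearly; see also Dontchev and Rockafellar (2009, Section 6C). Aragón Artacho and Geoffroy (2007) proved that this convergence is uniform under small perturbations.

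Rashid, Wang, and Li (2013) studied the Gauss-type method, which admits only steps of nearly minimal length. This is the selection rule used for the Gauss–Newton method by Burke and Ferris (1995). Rashid (2018, Theorem 5.1) proved, under the hypotheses recalled in Section 3, that *every* sequence generated by this method converges, for all $y$ in an explicit ball.

Rashid's proof has three technical ingredients:

- the equivalence of metric regularity with a Lipschitz-like property of the inverse;
- an inner iteration that transfers this property from one proximal center to another (his Lemma 5.1);
- the set-valued contraction principle of Dontchev and Hager (1994), applied at each step.

As far as we know, the earlier proofs under metric regularity also obtain their iterates from this contraction principle or from a perturbation theorem.

In this article we prove Rashid's theorem without any of these tools. Moving the proximal center only translates the right-hand side of the subproblem. One application of the assumed regularity inequality therefore shows both that the subproblem is solvable and that it has a short solution. The complete proof consists of Lemma 3.1 and the few lines following Theorem 3.1.

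The geometric decay of residuals in Lemma 3.1 is the classical device of Graves (1950); see Ioffe (2015, Theorem 1.5). A comparison of steps with residuals also appears in Rashid (2018, (5.58) and Example 6.1), with a larger constant. Our contribution is the direct derivation of that comparison, together with the observation that the same lemma can solve the subproblems when only $T$ is assumed regular. The estimate obtained in that second use is a case of the known Lyusternik–Graves perturbation bound (Dontchev, Lewis, & Rockafellar, 2003), which we prove rather than cite.

Section 2 fixes the notation. Section 3 contains the algorithm, the semilocal theorems and a local corollary. Section 4 gives an example, and Section 5 concludes.

## 2. Notations and preliminary results

We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$. We put $d(x,A)=\inf_{z\in A}\|x-z\|$, with $d(x,\emptyset)=\infty$. For $F:X\to2^X$, let
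$$\operatorname{gph}F=\{(x,w):w\in F(x)\},\qquad F^{-1}(w)=\{x:w\in F(x)\}.$$

**Definition 2.1.** The mapping $F$ is *metrically regular on $U\times V$ with constant $\mu$* if

$$d(x,F^{-1}(w))\le\mu\, d(w,F(x))\qquad\text{for all }x\in U,\ w\in V. \tag{2.1}$$

**Definition 2.2.** The mapping $F$ is *closed at $(x,w)$* if $w\in F(x)$ whenever $(x,w)$ lies in the closure of $\operatorname{gph}F$.

**Remark 2.1.** If $\operatorname{gph}F\cap(U\times V)$ is closed, then $F$ is closed at every interior point of $U\times V$. Indeed, a sequence converging to such a point eventually lies in $U\times V$.

## 3. Stability of convergence analysis

Fix $(x_0,y_0)\in\operatorname{gph}T$ and $a,b>0$, and put $U=\mathbb B_a(x_0)$ and $V=\mathbb B_b(y_0)$. As in Rashid (2018), we assume that $\operatorname{gph}T\cap(U\times V)$ is closed. Given $y\in X$, a mapping $F$ and a real number $s$, define

$$\Lambda_F(s,x):=\{v\in X: y\in sv+F(x+v)\}.$$

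**Algorithm 3.1 (Restricted proximal point method).**

1. Take $\eta>1$, parameters $\{\lambda_k\}$ and the starting point $x_0$. Set $k:=0$.
2. If $0\in\Lambda_T(\lambda_k,x_k)$, stop.
3. Otherwise choose $v_k\in\Lambda_T(\lambda_k,x_k)$ with $\|v_k\|\le\eta\, d(0,\Lambda_T(\lambda_k,x_k))$.
4. Set $x_{k+1}:=x_k+v_k$, increase $k$ by one, and return to Step 2.

This is Algorithm 5.2 of Rashid (2018). The minimal step length is written as a distance, so it need not be attained.

Call $v_k$ *admissible* if it satisfies the two conditions in Step 3. The algorithm stops exactly when $y\in T(x_k)$. In that case $0$ is the only admissible step, and we continue the sequence as a constant. The algorithm is *well defined* if an admissible step exists at every iterate, whatever admissible steps were chosen before.

The following lemma contains the only induction in the article.

**Lemma 3.1.** *Let $F:X\to2^X$, $x_0,y\in X$, $\eta>1$, and $\lambda,\mu,\delta>0$ with $q:=\eta\mu\lambda\le\frac12$. Let $\{s_k\}\subset[-\lambda,\lambda]$ and put $\rho(x):=d(y,F(x))$. Suppose that $\rho(x_0)<\lambda\delta$ and that, whenever $\|x-x_0\|<\delta$,*

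*(i) $F$ is closed at $(x,y)$;*

*(ii) if $\rho(x)<\lambda\delta$, then $d(0,\Lambda_F(s_k,x))\le\mu\rho(x)$ for every $k$.*

*Then Algorithm 3.1, run with $F$ and $\{s_k\}$ in place of $T$ and $\{\lambda_k\}$, is well defined. Every sequence it generates converges to a point $x^*$ with $y\in F(x^*)$, and*

$$\|x_k-x^*\|\le q^kR,\qquad\text{where } R:=\frac{\eta\mu\rho(x_0)}{1-q}<\delta. \tag{3.1}$$

**Proof.** We have $R<q\delta/(1-q)\le\delta$. We show by induction that

$$\|x_k-x_0\|\le(1-q^k)R,\qquad \rho(x_k)\le q^k\rho(x_0). \tag{3.2}$$

This is trivial for $k=0$. If it holds for $k$, then (i) and (ii) apply at $x_k$, so
$$D:=d(0,\Lambda_F(s_k,x_k))\le\mu\rho(x_k)<\infty.$$
If $D>0$, an admissible step exists because $\eta D>D$. If $D=0$, there are arbitrarily short $v$ with $(x_k+v,\,y-s_kv)\in\operatorname{gph}F$. Then $y\in F(x_k)$ by (i), and $0$ is admissible.

Any admissible $v_k$ satisfies $y-s_kv_k\in F(x_{k+1})$, and hence

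$$\|v_k\|\le\eta\mu\rho(x_k)\le(q^k-q^{k+1})R,\qquad \rho(x_{k+1})\le\lambda\|v_k\|\le q\rho(x_k). \tag{3.3}$$

This proves (3.2) for $k+1$.

Summing the bounds on $\|v_k\|$ shows that $\{x_k\}$ is Cauchy and that its limit $x^*$ satisfies (3.1). In particular, $\|x^*-x_0\|<\delta$. The points $(x_{k+1},\,y-s_kv_k)$ of $\operatorname{gph}F$ converge to $(x^*,y)$, so $y\in F(x^*)$ by (i). ∎

We can now prove the main theorem.

**Theorem 3.1 (Rashid, 2018, Theorem 5.1).** *Let $\eta>1$, $0<\kappa<1$,*
$$\lambda:=\frac{1-\kappa}{2(\eta+2)\kappa},$$
*and $\{\lambda_k\}\subset(0,\lambda)$. Suppose that each mapping $P_k:=\lambda_k(\cdot-x_0)+T$ is metrically regular on $U\times V$ with constant $\mu:=\kappa/(1-\kappa)$. Let $\delta,\sigma>0$ satisfy*

*(a) $2\delta\le a$ and $2\lambda\delta\le b$;*

*(b) $\sigma<\lambda\delta$.*

*Then, for every $y\in\mathbb B_\sigma(y_0)$, Algorithm 3.1 is well defined, and every sequence it generates converges to a solution $x^*$ of (1.1). Moreover, with $q:=\eta\mu\lambda$,*

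$$\|x_k-x^*\|\le\frac{\eta\mu\,q^k}{1-q}\,\|y-y_0\|. \tag{3.4}$$

**Proof.** We apply Lemma 3.1 with $F=T$ and $s_k=\lambda_k$. Here $q=\eta/(2\eta+4)<\frac12$ and $\rho(x_0)\le\|y-y_0\|<\lambda\delta$.

Let $\|x-x_0\|<\delta$. Then $(x,y)$ is interior to $U\times V$, which gives (i) by Remark 2.1.

For (ii), put $w:=y+\lambda_k(x-x_0)$. Then $\|w-y_0\|<2\lambda\delta\le b$, and
$$P_k(x+v)-w=\lambda_kv+T(x+v)-y\qquad\text{for all }v\in X.$$
Hence $P_k^{-1}(w)=x+\Lambda_T(\lambda_k,x)$. Taking $v=0$ also gives $d(w,P_k(x))=\rho(x)$. By (2.1),
$$d(0,\Lambda_T(\lambda_k,x))=d(x,P_k^{-1}(w))\le\mu\,d(w,P_k(x))=\mu\rho(x).$$
This is (ii), and (3.4) follows from (3.1). ∎

**Remark 3.1.** Theorem 3.1 contains the original statement. Rashid's bounds on $\delta$, in the form in which his proof uses them, include $2\delta\le a$ and $(2\eta+1)\lambda\delta\le b$, and these imply (a). We do not need his further bound involving an auxiliary radius $\bar r$, nor his standing assumption that $T$ itself is regular.

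By (3.3) we also have $\|v_k\|<(\eta\mu\lambda)^{k+1}\delta$. This implies his step estimate (5.44), in which $\mu$ is replaced by the larger constant $\kappa/(1-\kappa(1+2\lambda_k))$.

**Remark 3.2.** Rashid's algorithm also lists a parameter $\Delta\in(0,\infty]$. Imposing the cap $\|v\|\le\Delta$ in the definition of $\Lambda_T$ does not change the distance from $0$, as long as the capped set is nonempty. Every sequence generated with the cap is therefore covered by Theorem 3.1. If $\Delta\ge\delta/2$, the cap excludes no admissible step.

Theorem 3.1 places its regularity hypothesis on the mappings $P_k$. The next result places it on $T$ instead, keeping the same neighborhoods and the same conditions on $\delta$ and $\sigma$. Its condition on $\lambda$ holds, in particular, for the value of $\lambda$ in Theorem 3.1.

**Theorem 3.2.** *Let $\eta>1$ and $\kappa,\lambda>0$ satisfy $(2\eta+1)\kappa\lambda\le1$, and let $\{\lambda_k\}\subset(0,\lambda)$. Suppose that $T$ is metrically regular on $U\times V$ with constant $\kappa$, and that $\delta,\sigma>0$ satisfy (a) and (b). Then the conclusions of Theorem 3.1 hold with $\mu:=\kappa/(1-\kappa\lambda)$.*

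**Proof.** Let $y\in\mathbb B_\sigma(y_0)$. The condition on $\lambda$ is equivalent to $\eta\mu\lambda\le\frac12$. Condition (i) and the bound on $\rho(x_0)$ hold as before, so only (ii) remains.

Fix $k$ and a point $x$ with $\|x-x_0\|<\delta$ and $\rho(x)=d(y,T(x))<\lambda\delta$. Define
$$G(u):=\lambda_k(u-x)+T(u).$$
Then $G(x)=T(x)$, and $y\in G(u)$ means that $u-x\in\Lambda_T(\lambda_k,x)$. We solve $y\in G(u)$ by applying Lemma 3.1 to $G$, starting at $x$, with the constant parameter $-\lambda_k$.

Let $\|u-x\|<\delta$ and put $w:=y-\lambda_k(u-x)$. Then $\|u-x_0\|<2\delta\le a$ and $\|w-y_0\|<2\lambda\delta\le b$, so $T$ is closed at $(u,w)$. The homeomorphism $(p,z)\mapsto(p,\,z-\lambda_k(p-x))$ carries $\operatorname{gph}G$ onto $\operatorname{gph}T$ and sends $(u,y)$ to $(u,w)$. Thus $G$ is closed at $(u,y)$.

Furthermore, $-\lambda_kv+G(u+v)-y=T(u+v)-w$ for all $v$. As in the previous proof, this gives
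$$d(0,\Lambda_G(-\lambda_k,u))=d(u,T^{-1}(w))\le\kappa\,d(w,T(u))=\kappa\,d(y,G(u)).$$

Since $\kappa\lambda<\frac13$, Lemma 3.1 applies to $G$ with $\kappa$ in place of $\mu$ and any $\theta\in(1,\frac32]$ in place of $\eta$. It provides a point $u^*$ with $y\in G(u^*)$, and (3.1) at index $0$ gives
$$d(0,\Lambda_T(\lambda_k,x))\le\|u^*-x\|\le\frac{\theta\kappa\,\rho(x)}{1-\theta\kappa\lambda}.$$
Letting $\theta\downarrow1$ proves (ii) for $T$. Lemma 3.1, now applied to $T$, completes the proof. ∎

The local convergence result of Rashid (2018, Corollary 5.1) follows. In it, $x_0,y_0,a,b$ are no longer fixed in advance.

**Corollary 3.1.** *Let $\eta,\kappa,\lambda$ and $\{\lambda_k\}$ be as in Theorem 3.2, and let $0\in T(\bar x)$. Suppose that, on some neighborhood of $(\bar x,0)$, the mapping $T$ is metrically regular with constant $\kappa$ and has closed graph. Suppose also that*
$$\lim_{x\to\bar x}d(0,T(x))=0.$$
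*Then there are $\hat\delta,\hat\sigma>0$ such that, for all $x_0\in\mathbb B_{\hat\delta}(\bar x)$ and $y\in\mathbb B_{\hat\sigma}(0)$, Algorithm 3.1 is well defined and every sequence it generates converges R-linearly to a solution of (1.1).*

**Proof.** Choose $a,b>0$ so that regularity and closedness hold on $W:=\mathbb B_{2a}(\bar x)\times\mathbb B_{2b}(0)$. Put $\delta:=\min\{a/2,\,b/(2\lambda)\}$ and $\hat\sigma:=\lambda\delta/3$. Choose $\hat\delta\in(0,a]$ such that $d(0,T(x))<\hat\sigma$ on $\mathbb B_{\hat\delta}(\bar x)$.

Given $x_0$ in this ball, take $y_0\in T(x_0)$ with $\|y_0\|<\hat\sigma$. Then $\mathbb B_a(x_0)\times\mathbb B_b(y_0)\subset W$ and $\mathbb B_{\hat\sigma}(0)\subset\mathbb B_{2\hat\sigma}(y_0)$. Theorem 3.2 applies with $\sigma=2\hat\sigma<\lambda\delta$. ∎

## 4. Numerical experiment

**Example 4.1.** Let $X=\mathbb R$, $T(x)=-20x+\mathbb Z$ and $(x_0,y_0)=(0,0)$. The graph of $T$ is closed, and $d(x,T^{-1}(w))=d(w,T(x))/20$ for all $x,w$. Take $\kappa=1/20$ and $\eta=2$. The formula in Theorem 3.1 gives $\lambda=19/8$, and we choose $\lambda_k=2$.

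The best regularity constant of $P_k(x)=-18x+\mathbb Z$ is $1/18$, which exceeds $\kappa/(1-\kappa)=1/19$. Thus regularity of $T$ with constant $\kappa$ need not imply the hypothesis of Theorem 3.1 with the same $\kappa$. Theorem 3.2 does apply, with $a,b$ arbitrarily large and $q=38/141$.

Take $y=1/5$ and put $e_k:=y+20x_k$. Then $\Lambda_T(2,x_k)=(\mathbb Z-e_k)/18$. When $|e_k|\le1/5$, the only admissible step is $-e_k/18$, so $e_{k+1}=-e_k/9$. Therefore
$$x_k=\frac{(-1/9)^k-1}{100}\longrightarrow-\frac1{100},$$
and the limit solves (1.1). Table 1 lists the first iterates.

**Table 1. Iterates and residuals in Example 4.1**

| $k$ | $x_k$ | $d(y,T(x_k))$ |
|---|---|---|
| 0 | 0.000000 | 0.200000 |
| 1 | −0.011111 | 0.022222 |
| 2 | −0.009877 | 0.002469 |
| 3 | −0.010014 | 0.000274 |
| 4 | −0.009998 | 0.000030 |

## 5. Concluding remarks

Under the hypotheses of Rashid's theorem, convergence of the restricted proximal point method follows from one translation identity and one geometric series. The argument covers every admissible choice of steps, proves that such steps exist, and gives the error bound (3.4) uniformly for $y\in\mathbb B_\sigma(y_0)$. When only $T$ is assumed metrically regular and $(2\eta+1)\kappa\lambda\le1$, the same lemma also solves the subproblems, so neither version depends on an outside existence theorem.
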